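# Clustering, overload and convergence rates in dynamical distribution networks with arbitrary flow constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic behavior of a distribution network whose edge flows are produced by saturated proportional-integral controllers. The graph, the constraint intervals, the constant in/outflows and the positive gains on each edge are arbitrary. The Hamiltonian is $C^2$ and radially unbounded, with positive definite Hessian. Whenever the in/outflows can be routed within the constraints, the storage converges to a balanced or clustered state, and the flow converges to the solution of a quadratic program. For $C^3$ Hamiltonians both errors are $O(1/t)$, and this order cannot be improved in general. For quadratic Hamiltonians we also show that an overloaded network drifts at the smallest possible velocity, up to a constant and an $O(1/t)$ error. For quadratic Hamiltonians and networks with a strictly feasible flow, we give upper and lower bounds on the settling time.

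## 1. INTRODUCTION

We consider a network that stores a commodity at the vertices of a directed graph and transports it along the edges. The flow on each edge is confined to an interval. It is set by a proportional-integral (PI) controller which sees only the imbalance across that edge. Constant in/outflows, unknown to the controllers, act at the vertices. The problem is to decide where the storage and the flows go, and how fast, whether or not load balancing is possible.

Section 2 fixes notation and proves a geometric lemma. Section 3 describes the model, which is due to Wei and van der Schaft [1], [2]. The main theorem of [1] gives a sufficient condition for load balancing in terms of a covering by cycles. That paper asks for necessary and sufficient conditions for consensus or clustering on arbitrary networks. The same authors settled the consensus question in [3] by their *interior point condition*. They work with identity gains, and remark on a single gain matrix shared by the two control actions. When the condition fails but a feasible flow exists, they identify the clusters and construct particular clustered solutions. They do not prove convergence from other initial states in that case, and they give no rates.

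Sections 4 and 5 lead to the main result, Theorem 8, which holds for independent proportional and integral gains on every edge. Under the assumptions in the abstract, it proves convergence of storage and flow without the interior point condition and identifies the limiting flow. It gives the sharp rate $O(1/t)$ for $C^3$ Hamiltonians, and describes overload for quadratic ones.

Optimality of limiting flows is known for saturated proportional control [4] and for passive networks [5]. Overload under monotone routing is studied in [6]. A minimum-norm asymptotic velocity is familiar from the theory of contractions [7]. These results concern different dynamics. Section 6 estimates the settling time, and Section 7 concludes.

## 2. Preliminaries and notations

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $n$ vertices, $m\ge1$ edges and no self-loops. It need not be connected. The column $B_e$ of its incidence matrix $B$ has entry $1$ at the head of $e$, entry $-1$ at the tail, and zeros elsewhere. An edge *crosses* $S\subseteq\mathcal V$ if it enters or leaves $S$.

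Given $u^-<u^+$ in $\mathbb R^m$ and $b\in\mathbb R^n$, put
$$\mathcal U=\prod_e[u_e^-,u_e^+],\qquad \mathcal F=\{w\in\mathcal U: Bw+b=0\}.$$
The elements of $\mathcal F$ are the *feasible flows*. The *slack* of $S\subseteq \mathcal V$ is
$$\kappa(S)=\sum_{e\text{ leaves }S}u_e^+-\sum_{e\text{ enters }S}u_e^--\sum_{i\in S}b_i ,$$
and $S$ is *tight* if $\kappa(S)=0$. For all $w\in\mathcal U$,
$$\mathbf 1_S^T(Bw+b)=\sum_{e\text{ enters }S}(w_e-u_e^-)+\sum_{e\text{ leaves }S}(u_e^+-w_e)-\kappa(S).\tag{1}$$

We use two theorems of Hoffman.

- *Circulation theorem* [8]: $\mathcal F\neq\emptyset$ if and only if $\mathbf 1^Tb=0$ and $\kappa(S)\ge0$ for all $S$.
- *Error bound* [9]: for a fixed consistent finite system of linear equations and inequalities, the distance from a point to the solution set is at most a constant times the largest violation at that point.

**Notation.** The Euclidean norm is $|\cdot|$, and $\operatorname{osc}_If=\sup_{t,t'\in I}|f(t)-f(t')|$. The saturation $\sigma:\mathbb R^m\to\mathcal U$ has components $\sigma_e(\lambda)=\min\{u_e^+,\max\{u_e^-,\lambda\}\}$. The letters $c,C$ denote positive constants that may change from line to line.

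The following lemma resembles the boundedness theorem for successive projections on hyperplanes [10].

**Lemma 1.** *Let $\Gamma$ be a finite subset of a Euclidean space. There is a constant $C_\Gamma$ such that, for every $\varepsilon>0$, every $C^1$ curve $\xi$ on an interval $I$ with*
$$\dot\xi(t)\in\operatorname{span}\{g\in\Gamma:|\langle g,\xi(t)\rangle|\le\varepsilon\}\qquad(t\in I)$$
*satisfies $\operatorname{osc}_I\xi\le C_\Gamma\varepsilon$.*

*Proof.* We use induction on the size of $\Gamma$, with $C_\emptyset=0$. Let $C'$ be a valid constant for all proper subsets of $\Gamma$.

Suppose that $|\langle g,\xi(t_1)\rangle|>(1+C'|g|)\varepsilon$ for some $g\in\Gamma$ and $t_1\in I$. Let $I_0$ be the component containing $t_1$ of $\{t\in I:|\langle g,\xi(t)\rangle|>\varepsilon\}$. On $I_0$ the hypothesis holds with $\Gamma\setminus\{g\}$, so $\operatorname{osc}_{I_0}\xi\le C'\varepsilon$. Hence $|\langle g,\xi\rangle|$ is bounded below on $I_0$ by a number larger than $\varepsilon$. Thus $I_0$ is both open and closed in $I$, so $I_0=I$ and we are done.

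Otherwise $|\langle g,\xi(t)-\xi(t')\rangle|\le2(1+C'|g|)\varepsilon$ for all $g,t,t'$. The difference $\xi(t)-\xi(t')$ lies in $\operatorname{span}\Gamma$, where $\max_g|\langle g,\cdot\rangle|$ is a norm. The bound follows. ∎

## 3. The network model with constrained PI controller

The closed-loop system is
$$\dot x=Bu+b,\qquad \dot x_c=y:=B^T\nabla H(x),\qquad u=\sigma(-Ry-Kx_c).\tag{2}$$
Here $x$ is the storage, $x_c$ is the controller state and $b$ is the vector of in/outflows. The gains $R=\operatorname{diag}(r_e)$ and $K=\operatorname{diag}(k_e)$ have arbitrary positive diagonal entries. The system analyzed in [1], [3] is the case $R=K=I$, $b\in\operatorname{im}B$. Since $\dot x$ is bounded, solutions exist for all time. *Load balancing* means that $x(t)$ converges to a point where $y=0$.

Throughout, **$H$ is $C^2$ and radially unbounded, with positive definite Hessian**. The growth assumption is also used in the proof in [3]. Some such assumption is needed, since $e^{x_1}+e^{-x_2}$ has no balanced state. We call $H$ *quadratic* if $H(x)=\frac12x^TQx$ with $Q$ symmetric positive definite.

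Suppose $\mathcal F\ne\emptyset$. An edge $e$ is *free* if $u_e^-<w_e<u_e^+$ for some $w\in\mathcal F$, and *locked* otherwise. By convexity, all feasible flows take the same endpoint value on a locked edge. Let $\mathcal E^-$ and $\mathcal E^+$ be the sets of edges locked at the lower and upper endpoint. By averaging, we can fix a flow $\hat u\in\mathcal F$ that is interior on every free edge. The *clusters* are the weakly connected components of the spanning subgraph of free edges.

**Lemma 2.** *If $\mathcal F\ne\emptyset$, an edge is locked if and only if it crosses a tight set.*

*Proof.* By (1), edges entering a tight set belong to $\mathcal E^-$, and edges leaving it belong to $\mathcal E^+$.

The converse is the usual residual graph argument. Draw an arc along $e$ if $\hat u_e<u_e^+$, and an arc against $e$ if $\hat u_e>u_e^-$. A locked edge gives a single arc $i\to j$. The set $S$ of vertices reachable from $j$ does not contain $i$, since otherwise pushing flow around a cycle would change the flow on that edge. No arc leaves $S$, so (1) with $w=\hat u$ gives $\kappa(S)=0$. ∎

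The interior point condition asks for a feasible flow whose interior edges contain a spanning tree. For a weakly connected graph, Lemma 2 shows that this is equivalent to $\mathcal F\neq\emptyset$ with no locked edge. Theorem 8 of [3] states that, for such a graph and $R=K=I$, all trajectories achieve load balancing exactly under this condition.

When locked edges are allowed, the relevant set of storage vectors is
$$\mathcal X=\{x:\ y_e=0\text{ on free edges},\ \ y_e\ge0\text{ on }\mathcal E^-,\ \ y_e\le0\text{ on }\mathcal E^+\}.$$

## 4. Basic estimates with constrained flows

Along a trajectory of (2), write
$$\eta=-Kx_c,\qquad z=\eta-Ry,\qquad s=\sigma(\eta),\qquad u=\sigma(z).$$
Thus $s$ is the flow that the integral action alone would produce. Define
$$J(w)=\tfrac12w^TK^{-1}w+x_c(0)^Tw .$$
If $\mathcal F\ne\emptyset$, let $u_\infty$ be the unique minimizer of $J$ on $\mathcal F$. It depends on the initial state only through the coset $x_c(0)+\operatorname{im}B^T$, which is invariant under (2).

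**Lemma 3.** *If $\mathcal F\neq\emptyset$, then $\|s-u_\infty\|_\infty\le\|Bs+b\|_1$ at all times.*

*Proof.* Put $f=s-u_\infty$, and orient each edge of its support according to the sign of $f_e$. Suppose this produces a directed cycle. Its signed incidence vector $\gamma\in\ker B$ satisfies $\gamma_ef_e>0$ on the cycle. For small $\lambda>0$ we have $u_\infty+\lambda\gamma\in\mathcal F$ and $s-\lambda\gamma\in\mathcal U$. Since $u_\infty$ minimizes $J$, and $s$ is the coordinatewise projection of $-Kx_c$ onto $\mathcal U$,
$$\gamma^T(K^{-1}u_\infty+x_c(0))\ge0,\qquad \gamma^T(K^{-1}s+x_c)\le0 .$$
But $\gamma^Tx_c=\gamma^Tx_c(0)$, so $\gamma^TK^{-1}f\le0$. This is a contradiction.

The oriented support is therefore acyclic. By a topological ordering, each of its edges $e$ enters a set $S$ that none of its edges leaves. Hence $|f_e|\le\mathbf 1_S^TBf\le\|Bs+b\|_1$. ∎

For $w\in\mathcal U$ define
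$$P_w=\sum_e\frac1{k_e}\int_{w_e}^{\eta_e}(\sigma_e(\lambda)-w_e)\,d\lambda
=\sum_e\frac{\frac12(s_e-w_e)^2+(s_e-w_e)(\eta_e-s_e)}{k_e}.\tag{3}$$
Both terms in each numerator are nonnegative, and $\dot P_w=-y^T(s-w)$. Integrals of the saturation are a standard ingredient of Lyapunov functions; see [11] and [1]–[3].

Put $D_e=y_e(s_e-u_e)$ and $D=\sum_eD_e$. Since $\sigma_e$ is nondecreasing and $1$-Lipschitz,
$$|s_e-u_e|\le r_e|y_e|,\qquad D_e\ge (s_e-u_e)^2/r_e .\tag{4}$$
When $\mathcal F\ne\emptyset$, we also set
$$\phi=|u-u_\infty|^2+|s-u_\infty|^2,\qquad G=\sum_e\frac1{r_e}\int_{z_e}^{\eta_e}(\sigma_e(\lambda)-u_{\infty,e})\,d\lambda .$$
Then
$$|G|\le\sum_e|y_e|\big(|s_e-u_{\infty,e}|+|u_e-u_{\infty,e}|\big).\tag{5}$$

**Lemma 4.** *If $w\in\mathcal F$, then*
$$\frac d{dt}(H+P_w)=-D,\qquad \dot G=\dot x^T\nabla^2H(x)\,\dot x-\sum_e\frac{k_e}{r_e}D_e .\tag{6}$$
*Consequently*
$$\int_{t_1}^{t_2}\phi\le C\Big(\int_{t_1}^{t_2}D+|G(t_1)|+|G(t_2)|\Big),\tag{7}$$
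*where $C$ depends only on $B,R,K$ and a positive lower bound for $\nabla^2H(x(t))$ on $[t_1,t_2]$.*

*Proof.* Since $\dot x=B(u-w)$, we have $\dot H=y^T(u-w)$, which gives the first identity. From $\dot\eta=-Ky$ and $\dot z=-Ky-R\dot y$ we get
$$\dot G=\dot y^T(u-u_\infty)-\sum_e\frac{k_e}{r_e}D_e .$$
Substituting $\dot y=B^T\nabla^2H\,\dot x$ and $B(u-u_\infty)=\dot x$ gives the second identity.

Finally, $Bs+b=\dot x+B(s-u)$. Lemma 3 and (4) therefore give $\phi\le C(|\dot x|^2+D)$. Integrating the second identity yields (7). ∎

Fix $\beta>0$ smaller than every nonzero number $|u_{\infty,e}-u_e^\pm|$. For $w\in\mathcal U$,
$$|w-u_\infty|\le\beta\ \text{ and }\ w_e\in\{u_e^-,u_e^+\}\quad\Longrightarrow\quad w_e=u_{\infty,e}.\tag{8}$$
If $\eta_e\ne s_e$, then $s_e$ is an endpoint. Hence (3) reduces to
$$P_{u_\infty}=\tfrac12(s-u_\infty)^TK^{-1}(s-u_\infty)\qquad\text{when }|s-u_\infty|\le\beta.\tag{9}$$

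## 5. Asymptotics of the closed-loop dynamics with general flow constraints

We begin with an example. It shows that convergence can be slow even for a network covered by the main theorem of [1].

**Example 5.1.** Take two vertices and the edges $1\to2$ and $2\to1$, both constrained to $[0,1]$. Let $b=0$, $R=K=I$ and $H=\frac12|x|^2$. On the invariant set $x_{c,1}+x_{c,2}=2$, put $\omega=x_2-x_1$ and $p=x_{c,1}-1+\omega$. Then
$$u_1=\sigma_1(-p-1),\quad u_2=\sigma_2(p-1),\quad \dot\omega=2(u_1-u_2),\quad \dot p=\omega+\dot\omega .$$
Start from $p=1$ and $\omega=a\in(0,1]$. For $0\le t\le\pi$ the solution is
$$u_2=p-1=ae^{-t}\sin t,\qquad \omega=ae^{-t}(\cos t+\sin t).$$
After this pulse, both flows vanish while $p$ travels from $1$ to $-1$ at speed $ae^{-\pi}$. The motion then repeats with signs reversed.

Put $a_j=ae^{-j\pi}$. The $j$th pause lasts $2/a_j$, has $|\omega|=a_j$, and is followed by a pulse of height $a_je^{-\pi/4}/\sqrt2$. Thus $\omega\to0$ and $u\to0$, but
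$$\limsup_{t\to\infty} t|\omega(t)|>0,\qquad \limsup_{t\to\infty} t|u(t)|>0 .$$
The controller state does not converge. The mechanism is that of Haff's law for inelastic collisions [12]: a fixed fraction of the energy is lost in pulses that become ever rarer.

We will show that, for $C^3$ Hamiltonians, no feasible network is slower than this. The first step is convergence.

**Lemma 5.** *Let $\mathcal F\ne\emptyset$. Along every trajectory, $u$ and $s$ tend to $u_\infty$, and $x$ tends to a point $x_\infty\in\mathcal X$. Moreover,*
$$x_{c,e}\text{ is bounded below if }e\notin\mathcal E^+,\qquad x_{c,e}\text{ is bounded above if }e\notin\mathcal E^-.\tag{10}$$

*Proof.* The function $H+P_{\hat u}$ is nonincreasing. Hence $x$ and $P_{\hat u}$ are bounded, and $\int_0^\infty D<\infty$. The $e$th term of $P_{\hat u}$ tends to infinity as $\eta_e\to+\infty$ if $\hat u_e<u_e^+$, and as $\eta_e\to-\infty$ if $\hat u_e>u_e^-$. This proves (10).

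The functions $y$ and $\dot y$ are bounded, so $G$ is bounded and $\phi$ is Lipschitz. By (7), $\phi$ is integrable, and therefore $\phi\to0$. In particular $\dot x\to0$ and $\dot y\to0$. On a free edge $x_{c,e}$ is bounded, so for every $T>0$,
$$|y_e(t)|\le C/T+T\sup_{[t,t+T]}|\dot y_e| .$$
Hence $y_e\to0$ on free edges.

For a tight set $S$, (1) gives
$$\frac d{dt}\mathbf 1_S^Tx=\sum_{e\text{ crosses }S}|u_e-u_{\infty,e}| .$$
Since $x$ is bounded, Lemma 2 shows that $u_e-u_{\infty,e}$ is integrable on every locked edge. Any two limit points $x',x''$ of $x$ therefore differ by a linear combination of the columns $B_e$ of free edges. Both $\nabla H(x')$ and $\nabla H(x'')$ are orthogonal to these columns. Thus $(\nabla H(x')-\nabla H(x''))^T(x'-x'')=0$, and strict convexity gives $x'=x''$.

Let $y_\infty=\lim y$. If $y_{\infty,e}>0$, then $\eta_e,z_e\to-\infty$, so $u_{\infty,e}=u_e^-$ and $e\notin\mathcal E^+$. The case $y_{\infty,e}<0$ is symmetric. Hence $x_\infty\in\mathcal X$. ∎

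For the next two lemmas, assume that $\mathcal F\neq\emptyset$ and $H\in C^3$. Put
$$\xi=x-x_\infty,\qquad Q=\nabla^2H(x_\infty),\qquad \mathcal A=\{e:y_{\infty,e}=0\}.$$
A subscript $\mathcal A$ denotes restriction to these edges. By the last paragraph of the proof, there is a time $t_*$ after which $u_e=s_e=u_{\infty,e}$ for all $e\notin\mathcal A$. For $t\ge t_*$ we then have $\xi\in\operatorname{im}B_{\mathcal A}$. This subspace is orthogonal to $\nabla H(x_\infty)$, and $B_{\mathcal A}^TQ$ is injective on it. Also
$$y_{\mathcal A}=B_{\mathcal A}^TQ\xi+O(|\xi|^2).\tag{11}$$

For $t\ge t_*$, define $\rho\ge0$ by
$$\rho^2=H(x)-H(x_\infty)+P_{u_\infty}.$$
Then $\frac d{dt}\rho^2=-D$, and $\rho\to0$ by (9). The point $x_\infty$ is the nondegenerate minimum of the convex function $H$ on $x_\infty+\operatorname{im}B_{\mathcal A}$. Together with (3)–(5), (9) and (11), this gives a number $\rho_*\in(0,1]$ such that, for $t\ge t_*$ and $\rho\le\rho_*$,
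$$\begin{gathered}
c\rho\le|\xi|+|s-u_\infty|\le C\rho,\qquad c|\xi|\le|y_{\mathcal A}|\le C|\xi|,\qquad \sqrt\phi\le C\rho,\\
|\dot y|\le C\sqrt\phi,\qquad |G|\le C\rho\sqrt\phi,\qquad |\dot u|+|\dot s|\le C\rho\ \text{ a.e.}
\end{gathered}\tag{12}$$
We take $\rho_*$ so small that also $\sqrt\phi\le\beta$ there, and $3\rho_*\le\min_e(u_e^+-u_e^-)$. All these constants depend only on the data of (2), on $x_\infty$ and on $u_\infty$.

The central estimate says that $\rho$ can remain almost constant only while the controller state is traveling.

**Lemma 6.** *After decreasing $\rho_*$, there are $\theta\in(0,1)$ and $C$ with the following property. If $I=[t_1,t_2]\subset[t_*,\infty)$, $a:=\rho(t_1)\in(0,\rho_*]$ and $\rho(t_2)\ge\theta a$, then*
$$t_2-t_1\le C\Big(1+\frac{\operatorname{osc}_Ix_{c,\mathcal A}}{a}\Big).$$
*The constants $\rho_*,\theta,C$ depend only on the data, $x_\infty$ and $u_\infty$.*

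*Proof.* Let $\delta\in(0,1)$ be a small number, to be fixed last, and require $\rho_*\le\delta$. We will choose $T\ge1$ and $\theta\in[\frac12,1)$ in terms of $\delta$. The constants $c,C,c_1,C_1$ in the three steps below are independent of $\delta,T,\theta$. Put
$$I'=[t_1+T,t_2-T],\qquad I''=[t_1+T+1,t_2-T-1].$$
We may assume $t_2-t_1\ge2T+3$, since otherwise the conclusion is immediate.

*Step 1: $\sqrt\phi\le\delta a$ on $I'$.* We have $\int_ID\le(1-\theta^2)a^2$. By (7) and (12), $\int_I\phi\le Ca^2$. Each of $[t_1,t_1+T]$ and $[t_2-T,t_2]$ therefore contains a time at which $\phi\le Ca^2/T$, and hence $|G|\le Ca^2/\sqrt T$. Applying (7) between these two times gives
$$\int_{I'}\phi/a^2\le C\,(1-\theta^2+T^{-1/2}).$$
By (12), $\sqrt\phi/a$ is $C$-Lipschitz on $I'$, which has length at least $3$. Its supremum is therefore at most $\delta$ if $T$ is large and $\theta$ is close to $1$.

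*Step 2: if $t\in I''$ and $u_e(t)\ne u_{\infty,e}$, then $|y_e(t)|\le C_1\delta a$.* By (8), $z_e(t)\in(u_e^-,u_e^+)$. Step 1 and (12) give $|\dot y|\le C\delta a$ on $I'$. Thus
$$|\dot z_e(t')+k_ey_e(t)|\le C\delta a\qquad\text{for }|t'-t|\le1 .$$
Suppose $|y_e(t)|>C_1\delta a$, with $C_1$ large enough. Then on $[t-1,t+1]$ the function $z_e$ takes every value within $3\delta a$ of $z_e(t)$. So $u_e$ oscillates by at least $\min\{3\delta a,\,u_e^+-u_e^-\}=3\delta a$. Step 1 allows at most $2\delta a$, a contradiction.

*Step 3: $y_{\mathcal A}$ is almost constant on $I''$.* We have $\dot\xi=\sum_eB_e(u_e-u_{\infty,e})$. An edge with a nonzero coefficient belongs to $\mathcal A$. By Step 2, (11) and $a\le\delta$, it satisfies $|B_e^TQ\xi|\le C\delta a$. Lemma 1, with the inner product defined by $Q$, gives $\operatorname{osc}_{I''}\xi\le C\delta a$. Hence $\operatorname{osc}_{I''}y_{\mathcal A}\le C\delta a$.

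On the other hand, $\rho\ge a/2$ and $|s-u_\infty|\le\delta a$ on $I''$. For small $\delta$, (12) therefore gives $|y_{\mathcal A}|\ge c_1a$ there. Fix $\delta$ so small that also $\operatorname{osc}_{I''}y_{\mathcal A}\le c_1a/2$. Integrating $\dot x_{c,\mathcal A}=y_{\mathcal A}$ over $I''$ yields
$$\operatorname{osc}_Ix_{c,\mathcal A}\ge\tfrac12c_1a\,(t_2-t_1-2T-2).\qquad∎$$

On locked edges, (10) bounds the controller state on one side only. The next lemma supplies the other side. Fix $t_0\ge t_*$ with $\rho(t_0)\le\rho_*$, and put $M(t)=1+\int_{t_0}^t\rho^2$.

**Lemma 7.** *For $t\ge t_0$ we have $|x_{c,\mathcal A}(t)|\le CM(t)$, where $C$ may depend on the trajectory.*

*Proof.* Let $\mathcal C$ be the closed convex cone generated by the finite set
$$\Gamma=\{B_e:e\in\mathcal A\setminus\mathcal E^+\}\cup\{-B_e:e\in\mathcal A\setminus\mathcal E^-\}.$$
For $t\ge t_0$ we have $\dot x=B(u-u_\infty)\in\mathcal C$, and so $-\xi(t)=\int_t^\infty\dot x\in\mathcal C$. Thus $q=\int_{t_0}^t\xi$ satisfies $-q\in\mathcal C$. By (11) and (12),
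$$|x_{c,\mathcal A}(t)-B_{\mathcal A}^TQq|\le CM(t).\tag{13}$$
Combining this with (10) gives $g^TQq\ge-CM(t)$ for every $g\in\Gamma$.

By Carathéodory's theorem, $-q=\sum\lambda_gg$ with $\lambda_g\ge0$, where the sum runs over a linearly independent subset of $\Gamma$. There are finitely many such subsets, so $\sum\lambda_g\le C|q|$. Therefore
$$q^TQq=-\sum\lambda_g\,g^TQq\le CM(t)|q| .$$
Hence $|q|\le CM(t)$, and (13) finishes the proof. ∎

We can now state the main result.

**Theorem 8.** *Consider (2) on any directed graph, with any $u^-<u^+$, any $b$ and any positive diagonal gains $R,K$. Let $H$ be $C^2$ and radially unbounded, with positive definite Hessian.*

*(i) If $\mathcal F\neq\emptyset$, then along every trajectory $x(t)$ converges to a point $x_\infty\in\mathcal X$, and $u(t)$ converges to the minimizer $u_\infty$ of $J$ on $\mathcal F$. Every point of $\mathcal X$ occurs as a limit.*

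*(ii) If $\mathcal F\neq\emptyset$ and $H\in C^3$, then along every trajectory*
$$x(t)=x_\infty+O(1/t),\qquad u(t)=u_\infty+O(1/t).$$
*In general neither error is $o(1/t)$.*

*(iii) If $\mathcal F=\emptyset$, then $|x(t)-x(0)|\ge ct$. Suppose in addition that $H=\frac12x^TQx$, and let $v$ be the minimizer of $H$ on $B\mathcal U+b$. Then for every trajectory there is $x_\infty\in\mathbb R^n$ with*
$$x(t)=tv+x_\infty+O(1/t),\qquad u(t)=u_\infty+O(1/t),$$
*where $u_\infty$ now minimizes $J$ on $\mathcal F_v=\{w\in\mathcal U:Bw+b=v\}$.*

*The implied constants may depend on the initial state.*

*Proof.* (i) Convergence is Lemma 5. For the last assertion we use the construction of [3]. Take $x(0)\in\mathcal X$ and $x_c(0)=-K^{-1}\hat u$. The sign conditions defining $\mathcal X$ give $\sigma(\hat u-(R+tK)y(0))=\hat u$ for all $t\ge0$. Hence $x(t)\equiv x(0)$.

(ii) If $\rho$ vanishes at some time, there is nothing to prove. Otherwise let $t_j\ge t_0$ be the first time at which $\rho=a_j:=\theta^j\rho(t_0)$. Lemmas 6 and 7 give
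$$t_{j+1}-t_j\le CM(t_{j+1})/a_j ,$$
and consequently
$$M(t_{j+1})-M(t_j)\le a_j^2(t_{j+1}-t_j)\le Ca_jM(t_{j+1}).$$
For large $j$ this says $M(t_{j+1})\le M(t_j)/(1-Ca_j)$. Since $\sum a_j<\infty$, the function $M$ is bounded.

Summing the first estimate now gives $t_{j+1}\le C/a_j$. For $t\in[t_j,t_{j+1}]$ we obtain $\rho(t)\le a_j\le C/t$, and (12) gives both rates. Example 5.1 shows that neither can be improved.

(iii) The quotient $(x(t)-x(0))/t$ lies in the compact convex set $B\mathcal U+b$, which does not contain $0$. This proves the first assertion.

For quadratic $H$, fix $w\in\mathcal F_v$ and put $g=B^TQv$. The optimality of $v$ gives $g^T(w'-w)\ge0$ for all $w'\in\mathcal U$. In particular $w_e=u_e^-$ if $g_e>0$, and $w_e=u_e^+$ if $g_e<0$. This holds for every $w\in\mathcal F_v$.

Put $\tilde x=x-tv$. Then $\dot{\tilde x}=B(u-w)$ and $y=B^TQ\tilde x+tg$. Therefore
$$\frac d{dt}\big(H(\tilde x)+P_w\big)=-D-t\,g^T(u-w)\le0,$$
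so $\tilde x$ is bounded. If $g_e\ne0$, it follows that $z_e=-\frac12k_eg_et^2+O(t)$. Hence $u_e=w_e$ on all such edges after some time $\bar t$.

Let a prime denote restriction to the edges with $g_e=0$. If there are none, we are done. Otherwise, for $t\ge\bar t$ the pair $(\tilde x,x_c')$ solves (2) on this subgraph, with in/outflow vector $-B'w'$. The feasible set of the subsystem is the restriction of $\mathcal F_v$, so it is nonempty. Since $x_c'(\bar t)-x_c'(0)\in\operatorname{im}B'^T$, its cost function differs from $J$ by a constant on that set. Parts (i) and (ii), applied to the subsystem, complete the proof. ∎

Every measurable flow with values in $\mathcal U$ satisfies $(x(t)-x(0))/t\in B\mathcal U+b$. So in (iii) no controller, even one that knows $b$, achieves a smaller drift in the norm defined by $Q$.

**Corollary 9.** *Let $\mathcal G$ be weakly connected and $\mathbf 1^Tb=0$. Put $\kappa_*=\min_{\emptyset\ne S\ne\mathcal V}\kappa(S)$. For all positive diagonal gains:*

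- *if $\kappa_*>0$, every trajectory achieves load balancing;*
- *if $\kappa_*=0$, the storage always converges, $\nabla H(x_\infty)$ is constant on each cluster, and some limits are not balanced;*
- *if $\kappa_*<0$, the storage always diverges linearly.*

*Proof.* Combine the circulation theorem, Lemma 2 and Theorem 8. It remains to exhibit an unbalanced point of $\mathcal X$ when $\kappa_*=0$. Let $S$ be a nonempty proper tight set. By the inverse function theorem at the minimizer of $H$, the equation $\nabla H(x)=\lambda\mathbf 1_S$ has a solution for small $\lambda>0$. This solution lies in $\mathcal X$ and has $y\ne0$. ∎

## 6. Settling time of the closed-loop dynamics

We now make the dependence on the initial state explicit for networks with a strictly feasible flow. Fix a coset $\mathcal L$ of $\operatorname{im}B^T$, and let
$$\mathcal P=\{x_c\in\mathcal L:B\sigma(-Kx_c)+b=0\}$$
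be its set of equilibrium controller states. For a trajectory with $x_c(0)\in\mathcal L$, put
$$N=|x(0)-x_\infty|^2+|x_c(0)|,\qquad \tau_\varepsilon=\inf\{\tau\ge0:|x(t)-x_\infty|\le\varepsilon\text{ for all }t\ge\tau\}.$$

**Theorem 10.** *Let $H$ be quadratic, let $\mathcal F\ne\emptyset$, and suppose no edge is locked. There are $c,C>0$, depending only on the data and $\mathcal L$, such that for all trajectories with $x_c(0)\in\mathcal L$ and all $\varepsilon\in(0,\frac12]$,*
$$cN-C\le\tau_\varepsilon\le
\begin{cases}C\,(N+\log(1/\varepsilon))&\text{if $\mathcal P$ is a single point},\\ C\,(N+1/\varepsilon)&\text{otherwise}.\end{cases}$$
*In the second case, for every sufficiently small $\varepsilon$ there is such a trajectory with $N\le C$ and $\tau_\varepsilon\ge c/\varepsilon$.*

*Proof.* Since $B^TQx_\infty=0$, translating $x$ by $x_\infty$ leaves (2) unchanged. We may thus assume $x_\infty=0$ and $x\in\operatorname{im}B$, so that $c|x|\le|y|\le C|x|$. Here $\mathcal A=\mathcal E$, we can take $t_*=0$, and $u_\infty$ depends only on $\mathcal L$. The constants in (12) and Lemma 6 are therefore the same for all trajectories.

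As a function of $x_c$, the difference $P_{\hat u}-P_{u_\infty}$ has gradient $\hat u-u_\infty\in\ker B$. It is thus constant on $\mathcal L$. Since $\hat u$ is interior on every edge,
$$c|x_c|-C\le P_{u_\infty}\le C(1+|x_c|)\quad\text{on }\mathcal L.\tag{14}$$
In particular $cN-C\le\rho(0)^2\le C(N+1)$. Also $|G|\le C|y|\le C\rho$, so (7) gives
$$\int_0^\infty\phi\le C(N+1).\tag{15}$$
By Lemma 3, $\mathcal P=\{x_c\in\mathcal L:\sigma(-Kx_c)=u_\infty\}$. This set is a polyhedron. It is bounded by (14), and it is nonempty because it contains the limit points of $x_c$.

*Upper bounds.* We claim that there are $T\ge3$ and $\mu>0$ such that $\int_I\phi\ge\mu$ on every interval $I$ of length $T$ on which $\rho\ge\rho_*$.

Suppose $\int_I\phi<\mu$. Choose $t'$ and $t''$ in the first and last unit subintervals of $I$ with $\phi\le\mu$. For small $\mu$, (9) gives $P_{u_\infty}\le\rho_*^2/2$ at both times. Hence $|x_c|\le C_0$ at both times, and $|y(t')|\ge c_0$, with $C_0,c_0$ independent of $T$ and $\mu$. Moreover $\operatorname{osc}_Iy\le C\sqrt{T\mu}$. Choose $T>2+4C_0/c_0$, and then $\mu$ so small that this oscillation is at most $c_0/2$. Then
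$$2C_0\ge|x_c(t'')-x_c(t')|\ge(T-2)c_0/2>2C_0,$$
a contradiction.

By the claim and (15), $\rho\le\rho_*$ after time at most $C(N+1)$. From then on $|x_c|\le C$ by (14). By Lemma 6, $\rho$ falls from $a$ to $\theta a$ in time at most $C/a$. Summing over these steps gives $\tau_\varepsilon\le C(N+1/\varepsilon)$.

Within $\mathcal L$, the set $\mathcal P$ is defined by one condition per edge. It is $\eta_e=u_{\infty,e}$, $\eta_e\le u_e^-$ or $\eta_e\ge u_e^+$, according to the position of $u_{\infty,e}$. When $|s-u_\infty|\le\beta$, the violation of this condition is $|s_e-u_{\infty,e}|$. Hoffman's error bound gives $\operatorname{dist}(x_c,\mathcal P)\le C\rho$ for $\rho\le\rho_*$. If $\mathcal P$ is a point, the oscillation in Lemma 6 is thus at most $Ca$. Each step then takes bounded time, which gives the logarithmic bound.

*Lower bound in $N$.* Put $\tau=\tau_\varepsilon$ and $X=|x_c(\tau)|$. Fix $p_0\in\mathcal L$, and write $x_c(\tau)=p_0+B^Tp$ with $|p|\le C(1+X)$. For any $T\ge1$, on $[\tau,\tau+T]$ we have $|x|\le\frac12$ and $|B^Tp+K^{-1}z|\le CT$. Since $\hat u$ is interior,
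$$p^T\dot x=(B^Tp)^T(\sigma(z)-\hat u)\le-c|z|+CT\le-cX+CT .$$
Integration gives $cXT\le C(1+X)+CT^2$. Taking $T$ to be a large constant, we get $X\le C$ and hence $\rho(\tau)\le C$. Since $\dot x$ is bounded, the second identity in (6) gives
$$\rho(0)^2-C\le\int_0^\tau D\le C\tau+C\rho(0).$$
Therefore $\tau\ge cN-C$.

*Lower bound in $\varepsilon$.* If $\mathcal P$ is not a point, it contains a segment $\{p_1+\lambda B^TQh:|\lambda|\le2\ell\}$ with $\ell>0$, $h\in\operatorname{im}B$ and $|h|=1$. The vector $\sigma(\eta)$ equals $u_\infty$ on this segment. So on its middle half, every coordinate $\eta_e$ that varies stays at a positive distance from $[u_e^-,u_e^+]$. For small $\varepsilon$ it follows that
$$x(t)=2\varepsilon h,\qquad x_c(t)=p_1+2\varepsilon t\,B^TQh,\qquad u(t)=u_\infty$$
solves (2) for $0\le t\le\ell/(2\varepsilon)$. This trajectory has $x_\infty=0$, $N\le C$ and $\tau_\varepsilon\ge\ell/(2\varepsilon)$. ∎

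## 7. CONCLUSIONS

Under the standing assumption on $H$, the storage of a network with saturated PI control converges exactly when a feasible flow exists, whatever the positive diagonal gains. For a weakly connected network with zero net inflow, the smallest slack of a cut decides between load balancing, clustering and divergence. This answers the clustering question raised in [1], and extends the consensus criterion of [3] to independent gains. For $C^3$ Hamiltonians the sharp general rate is $1/t$. For quadratic Hamiltonians the same rate holds in overload once the optimal drift is subtracted.

We have not determined the drift of an overloaded network with a non-quadratic Hamiltonian. It also remains open whether the $1/t$ rate holds for all $C^2$ Hamiltonians, and how the settling time depends on the initial state when some edges are locked.
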